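# Two-Way Price Bargaining for Dense Random Femtocell Networks: Approximate Equilibria in a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uniform interference pricing in a dense network of $N$ femtocells. The users have identical utilities, direct gains and gains to the macrocell. The cross-femtocell gains are i.i.d. with vanishing mean, variance $\kappa^2/N$ and finite moments, which includes Rayleigh fading. For $\kappa^2>2$, statistical physics predicts exponentially many equilibria, all unstable. It is shown that approximate equilibria can nevertheless be found quickly. For every fixed $\kappa$ and $\varepsilon$, a distributed protocol reaches an $\varepsilon$-equilibrium with high probability in a number of rounds independent of $N$. The macrocell's revenue is then asymptotically optimal among uniform prices. The protocol uses exact interference measurements on both the forward and the reciprocal reverse links. The reverse links are essential: for $\kappa^2>2$, equal noise levels and Gaussian gain fluctuations, every forward-only protocol needs $\Omega(N)$ rounds to reach a small fixed accuracy, even if it is centralized.

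**Keywords:** Femtocell networks, interference pricing, Stackelberg game, distributed power control, message passing, average-case complexity.

## I. Introduction

Interference pricing lets a **macrocell base station** (MBS) protect itself from femtocell users without controlling them. The MBS announces a price, and each user chooses the power at which it transmits to its **home base station** (HBS). Kang, Zhang and Motani [1] formulated this as a Stackelberg game. For sparse deployments they solved it and gave a convergent distributed bargaining algorithm. For dense deployments they noted that the users may have several **Nash equilibria** (NEs), and that their algorithm then has no convergence guarantee. This paper takes up that question for random cross gains.

Convergence results for power control games typically assume weak interference or monotonicity [2], [3]. Some assumption is to be expected. Divisible public goods games on directed networks have best responses of the same form, and finding their equilibria is PPAD-complete [4].

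With i.i.d. gains, the NE equations are those of random replicator and Lotka–Volterra systems. Let $\kappa^2/N$ be the variance of a gain. Physics calculations place a transition at $\kappa^2=2$ [5], [6]. Beyond it they predict exponentially many equilibria, all linearly unstable [7]. Rigorous uniqueness, stability and message-passing results for $\kappa^2<1/2$ appear in [8], [9]. To the author's knowledge, no polynomial-time method was known to find even approximate equilibria for $\kappa^2>2$.

The contributions are as follows.

- **Bargaining beyond the transition.** In the model of Section II, for every fixed $\kappa$, a *two-way* protocol finds an approximate Stackelberg equilibrium in a bounded number of rounds (Theorem 4.1). No cross gain is estimated. Run centrally, the protocol takes $O(N^2)$ operations, which is linear in the input size.
- **A separation between one-way and two-way signaling.** Suppose the noise levels are equal and $\kappa^2>2$. With Gaussian fluctuations, forward measurements alone require $\Omega(N)$ rounds. With any admissible fading law, every local forward-only protocol of bounded length fails (Theorem 5.1).

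The protocol belongs to the family of incremental algorithms introduced for spin glasses by Subag [10] and Montanari [11]. Its closest relatives treat perceptrons [12], projections of Gaussian data [13] and random polynomial equations [14]. Its first phase is a Bolthausen-type iteration [15]. The new ingredient is a way to solve a *square* system in which input $i$ and output $i$ of a random matrix must lie on a prescribed curve. The curve is deformed by a curve-shortening flow, whose stochastic representation is known [16]. A coupled forward–reverse recursion then produces exactly the increments that the flow requires.

The lower bound adapts ideas used for first-order methods [17] and matrix–vector queries [18]. Reverse-link signaling is familiar from distributed beamforming [19].

Sections II and III give the model and the problem. Sections IV and V treat two-way and one-way bargaining, and Section VI concludes.

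## II. System Model

There are $N$ femtocells, each with one active user. Each user has gain $1$ to its own HBS and gain $g>0$ to the MBS. The gain from user $j$ to HBS $i\ne j$ is
$$h_{ij}=a-B_{ij},\qquad B_{ij}=\kappa\,\xi_{ij}/\sqrt N .$$
The following assumptions hold throughout.

1. The load $\kappa>0$ is fixed. The $\xi_{ij}$ are i.i.d. with a fixed law of mean $0$, variance $1$ and finite moments of all orders.
2. The mean $a=a_N$ satisfies $a\to0$ and $\liminf a\sqrt N>0$. The gains are nonnegative with high probability.
3. The noise power at HBS $i$ is $\sigma^2+b_i$, where $\sigma^2>0$ may depend on $N$. The $b_i$ are i.i.d. with a fixed law on $[0,\bar b]$ and are independent of the gains.
4. The MBS tolerates total interference $Q=gN$. This fixes the unit of power.

Rayleigh fading is the case in which $h_{ij}$ is exponential with mean $a=\kappa/\sqrt N$. Gaussian $\xi_{ij}$ are admissible when $a\ge3\kappa\sqrt{(\log N)/N}$.

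Let $H$ be the matrix of cross gains, with zero diagonal, and let $A=a\mathbf 1\mathbf 1^T-H$. Complete $B$ with independent diagonal entries of the same law. Then
$$\|A-B\|_{\rm op}\to0,\qquad \|B\|_{\rm op}\to2\kappa \tag{1}$$
in probability. The first limit holds because $A-B$ is diagonal, and the second is from [20].

Two kinds of signaling rounds are considered, both with exact measurements.

- In a **forward round**, the users transmit with powers $s$ and HBS $i$ measures $(Hs)_i$. The MBS measures $g\mathbf 1^Ts$ and broadcasts it.
- In a **reverse round**, the HBSs transmit with powers $s$. By reciprocity, user $i$ measures $(H^Ts)_i$. The MBS obtains $\mathbf 1^Ts$ over the backhaul and broadcasts it.

A user and its HBS share their data. They know their own $b_i$, the law of $b_i$, and $\kappa$ and $a$. By splitting a vector $v$ into positive and negative parts, the network computes $Av$ in two forward rounds and $A^Tv$ in two reverse rounds. Probes can be scaled down to respect $Q$.

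**Notation:** For $x,y\in\mathbb R^N$, $\langle x,y\rangle=x^Ty/N$ and $\|x\|^2=\langle x,x\rangle$, while $|x|$ is the Euclidean norm. Scalar functions act coordinatewise, and $x^+=\max(x,0)$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## III. Problem Formulation

### A. The Pricing Game

At price $\mu$, user $i$ chooses $p_i\ge0$ to maximize
$$\lambda\log\Big(1+\frac{p_i}{\sigma^2+b_i+(Hp)_i}\Big)-\mu gp_i .$$
The vector of best responses is
$$R(\mu,p)=(w\mathbf 1-b-Hp)^+,\qquad w=\frac{\lambda}{\mu g}-\sigma^2 .$$
An NE is a solution of $p=R(\mu,p)$. The MBS seeks to maximize its revenue $\mu g\mathbf 1^Tp$ subject to $g\mathbf 1^Tp\le Q$. When this constraint is tight,
$$R(\mu,p)=(m\mathbf 1-b+Ap)^+,\qquad m=w-aN. \tag{2}$$

### B. Approximate Equilibria

***Definition 3.1:*** A pair $(\mu,p)$ with $\mu>0$ and $p\ge0$ is an *$\varepsilon$-equilibrium* if
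$$g\mathbf 1^Tp=Q\quad\text{and}\quad\|p-R(\mu,p)\|\le\varepsilon\|p\|.$$

The benchmark for the MBS is the following bound, which holds however the users select among NEs.

***Proposition 3.1:*** There is a constant $C_0$ such that, w.h.p., every uniform price and every NE at that price with $g\mathbf 1^Tp\le Q$ give revenue at most $\lambda N/(\sigma^2+aN-C_0)$.

*Proof:* See Part A of the appendix.

## IV. Two-Way Bargaining

The protocol first replaces the response $u\mapsto u^+$ by a smoother curve, for which plain iteration converges. It then sharpens the curve gradually while each user moves along the tangent.

The reason this can work is as follows. If $\theta$ is the vector of slopes, a tangent move $d$ must nearly satisfy $d=\mathrm{diag}(\theta)Ad$. Such moves become available when $\kappa^2\|\theta\|^2$ reaches $1$, which is also where plain iteration loses stability.

### A. Design of the Response Curves

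Fix $\eta\in(0,1/8]$. Let $\psi$ be the convolution of $u^+$ with a smooth symmetric probability density supported in $[-\eta,\eta]$. Then $u^+\le\psi(u)\le u^++\eta$ and $0\le\psi'\le1$.

Given $q\ge1$, $m\in\mathbb R$ and a Hölder continuous $c:[0,1]\to[0,\kappa^2]$, consider
$$V_t+\frac{\kappa^2q}{2}\,\frac{V_{uu}}{1+c(t)V_u^2}=0,\qquad V(1,u)=\psi(u), \tag{3}$$
$$dU_t=\frac{\kappa\sqrt q}{\sqrt{1+c(t)\theta_t^2}}\,dW_t,\qquad U_0=m-b . \tag{4}$$
Here $\theta=V_u$ and $\theta_t=\theta(t,U_t)$. The scalar $b$ has the law of $b_i$, and $W$ is an independent Brownian motion.

For a random variable $\Theta\in[0,1]$, define
$$\Gamma(\Theta)=\min\Big\{c\ge0:\ \kappa^2\,\mathbb E\frac{\Theta^2}{1+c\Theta^2}\le1\Big\}\in[0,\kappa^2].$$

***Proposition 4.1:*** There exist $q$, $m$ and $c$ for which (3) and (4) have solutions satisfying
$$\mathbb E\psi(U_1)=1,\qquad \mathbb E\psi(U_1)^2=q,\qquad c(t)=\Gamma(\theta_t)\ \text{ for all }t .$$
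Moreover, $0\le\theta\le1$, $\theta>0$ for $t<1$, and every $u$-derivative of $\theta$ is bounded. The numbers $q$ and $|m|$ are bounded in terms of $\kappa$ and $\bar b$ only.

*Proof:* See Part B of the appendix.

Fix such a solution. By Itô's formula, $X_t=V(t,U_t)$ is a martingale with $dX_t=\theta_t\,dU_t$ and mean $1$.

***Lemma 4.1:*** There is $t_0\in(0,1]$ such that $c=0$ on $[0,t_0]$ and
$$\mathbb EX_{t_0}^2=qt_0,\qquad \kappa^2\mathbb E\theta_{t_0}^2\le1 .$$
If $t_0<1$, then
$$\kappa^2\,\mathbb E\frac{\theta_t^2}{1+c(t)\theta_t^2}=1\qquad(t_0\le t\le1). \tag{5}$$

*Proof:* The function $\rho(t)=\kappa^2\mathbb E\theta_t^2$ is continuous. On an interval where $\rho<1$ we have $c=0$. There $\theta$ solves the backward heat equation, so $\theta_t$ is a martingale and $\rho$ is nondecreasing. Hence $\{\rho<1\}$ is empty or is an interval containing $0$. Let $t_0$ be its supremum, or $0$ if it is empty.

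If $t_0<1$, then $\rho\ge1$ on $[t_0,1]$, and the definition of $\Gamma$ gives (5). Thus $\frac{d}{dt}\mathbb EX_t^2=q$ on this interval. Since $\mathbb EX_1^2=q$, in all cases $\mathbb EX_{t_0}^2=qt_0$. As $\mathbb EX_{t_0}=1$, this forces $t_0>0$. Continuity then gives $\rho(t_0)\le1$. ∎

### B. The Bargaining Algorithm

Choose integers $L$ and $K$. Put
$$t_k=t_0+k(1-t_0)/K,\qquad \tau=q(1-t_0)/K,\qquad c_k=c(t_{k-1}).$$
Let $\hat U_k$ be the Euler scheme for (4) on this grid, started from $\hat U_0=U_{t_0}$. With $\hat\theta_k=\theta(t_{k-1},\hat U_{k-1})$, define
$$n_k=\Big(\kappa^2\,\mathbb E\frac{\hat\theta_k^2}{1+c_k\hat\theta_k^2}\Big)^{1/2},\qquad \gamma_k=n_k\sqrt{c_k}.$$
These constants and the function $V$ are fixed in advance. They depend neither on $N$ nor on the realized gains.

***Algorithm 4.1: Two-Way Interference Price Bargaining***

- *Step 1:* Set $x^0=\sqrt{qt_0}\,\mathbf 1$. For $\ell=1,\dots,L$, compute
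$$u^\ell=m\mathbf 1-b+Ax^{\ell-1},\qquad x^\ell=V(t_0,u^\ell).$$
If $t_0=1$, set $u=u^L$ and go to Step 4.

- *Step 2:* Set $u_0=u^L$ and $d_0=e_0=0$. The femtocells draw independent standard Gaussian vectors $z_1,z_1'$.

- *Step 3:* For $k=1,\dots,K$, write $\theta=\theta(t_{k-1},u_{k-1})$ and compute locally
$$\Delta_k=\kappa\,\frac{z_k+\sqrt{c_k}\,\theta z_k'}{1+c_k\theta^2},\qquad u_k=u_{k-1}+\sqrt\tau\,\Delta_k,$$
$$d_k=\frac{\theta\Delta_k}{n_k},\qquad e_k=\frac{\kappa\theta}{n_k}\cdot\frac{z_k'-\sqrt{c_k}\,\theta z_k}{1+c_k\theta^2}.$$
Then use forward and reverse rounds to obtain
$$z_{k+1}=\frac{Ad_k-\gamma_ke_{k-1}}{\kappa},\qquad z_{k+1}'=\frac{A^Te_k+\gamma_kd_{k-1}}{\kappa}. \tag{6}$$
After the last iteration, set $u=u_K$.

- *Step 4:* The MBS measures and broadcasts $M=\langle\mathbf 1,u^+\rangle$. The output is
$$p=\frac{u^+}{M},\qquad \mu=\frac{\lambda}{g(\sigma^2+aN+m)} .$$

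The algorithm uses at most $2L+4K+1$ rounds.

One preprocessing step is needed for the analysis. Write $b_i=\chi(Z_i)$ with $Z_i$ standard Gaussian; femtocell $i$ can draw $Z_i$ given $b_i$. Choose a smooth $\tilde\chi:\mathbb R\to[0,\bar b]$ with bounded derivatives and $\mathbb E(\chi(Z_i)-\tilde\chi(Z_i))^2<\eta^2$. Both (4) and Step 1 use $\tilde b_i=\tilde\chi(Z_i)$ in place of $b_i$.

Define $x=x^L+\sqrt\tau\sum_kd_k$, where the sum is empty if $t_0=1$.

***Proposition 4.2:*** If $L$ and $K$ are sufficiently large constants, then w.h.p.
$$\|u-(m\mathbf 1-\tilde b+Ax)\|\le\eta,\qquad \|x-\psi(u)\|\le\eta,\qquad |\langle\mathbf 1,\psi(u)\rangle-1|\le\eta .$$
Moreover, w.h.p. $\|u\|$ is bounded in terms of $\kappa$ and $\bar b$ only.

*Proof:* See Part C of the appendix.

### C. Performance Guarantee

***Theorem 4.1:*** In the model of Section II, fix any $\kappa>0$ and $\varepsilon>0$. There are $\eta$, $L$ and $K$, independent of $N$, such that the output of Algorithm 4.1 has the following properties w.h.p.

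1. The pair $(\mu,p)$ is an $\varepsilon$-equilibrium.
2. The vector $p$ is an exact NE for individual prices $\mu_i$ satisfying $\sum_{i=1}^N(\mu/\mu_i-1)^2\le\varepsilon^2$.
3. At the uniform price $\mu$, the sum of the users' gains from unilateral deviation is at most $\varepsilon$ times the sum of their best-response utilities.
4. The revenue is at least $1-O(N^{-1/2})$ times the largest revenue attainable by a uniform price and an exact NE that respects $Q$.

*Proof:* Below, $C$ does not depend on $\eta$ or $N$. By Proposition 4.2 and $|\psi(u)-u^+|\le\eta$, we have $|M-1|\le2\eta$ and $\|p-x\|\le C\eta$. Define
$$r=u/M-(m\mathbf 1-b+Ap).$$
Proposition 4.2, (1) and $\|b-\tilde b\|\le\eta$ give $\|r\|\le C\eta$. Since $\mathbf 1^Tp=N$,
$$p=(w\mathbf 1+r-b-Hp)^+ . \tag{7}$$
Thus $|p_i-R_i|\le|r_i|$, where $R=R(\mu,p)$. As $\|p\|\ge1$, claim 1 follows for small $\eta$.

Let $\omega=\sigma^2+aN+m$, so that $\omega\ge\sqrt N/C$. For small $\eta$ we have $|r_i|\le C\eta\sqrt N\le\omega/2$. By (7), $p$ is an NE for the prices $\mu_i=\lambda/(g(\omega+r_i))$. Also
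$$\sum_i(\mu/\mu_i-1)^2=N\|r\|^2/\omega^2\le C\eta^2,$$
which proves claim 2.

Because $p_i$ is optimal at price $\mu_i$, the gain from deviating at price $\mu$ is at most
$$g|\mu-\mu_i|\,|R_i-p_i|\le2\lambda r_i^2/\omega^2 .$$
The best-response utility is $\lambda[-\log(1-R_i/\omega)-R_i/\omega]\ge\lambda R_i^2/(2\omega^2)$. Since $\|R\|\ge1/2$, the ratio in claim 3 is at most $16\|r\|^2$.

Finally, the revenue is $\lambda N/\omega$, so claim 4 follows from Proposition 3.1. ∎

*Remark:* The theorem does not say that $p$ is dynamically stable, or that it is close to an exact NE at the uniform price. The dependence of $L$ and $K$ on $\kappa$ and $\varepsilon$ is not made explicit.

## V. One-Way Bargaining

In this section the noise levels are equal, so $b=0$.

A *one-way protocol* chooses probes $s\in\mathbb R^N$ adaptively, observes each $Hs$ exactly, and outputs $(\mu,p)$. It may be randomized and centralized, with unlimited computation. The class contains iterative water-filling, the bargaining algorithm of [1], and every learning rule driven by the users' measured interference or utilities.

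A one-way protocol is *local* if it consists of a fixed number of the following operations: drawing Gaussian vectors, multiplying by $A$, and applying fixed coordinatewise maps. The maps must be smooth, with linear growth and polynomially bounded derivatives. The output $p$ must be proportional to a computed vector whose norm does not tend to zero. The price may be chosen arbitrarily.

### A. An Obstruction to Forward Progress

For standard Gaussians $Z_1,Z_2$ with correlation $s\in[0,1]$, let
$$f_m(s)=\mathbb E\big[(m+\kappa Z_1)^+(m+\kappa Z_2)^+\big].$$
This is the correlation map of mean-field theory [21]. By the Hermite expansion, it is a power series in $s$ with nonnegative coefficients.

The value $f_m(1)$ increases strictly from $0$ to $\infty$ with $m$, and $f_0(1)=\kappa^2/2$. Let $m_*=\kappa\delta$ solve $f_m(1)=1$. Then $\delta<0$ exactly when $\kappa^2>2$. Let $\Phi$ be the standard Gaussian distribution function. The identity $\mathbb E[((\delta+Z)^+)^2]=\Phi(\delta)+\delta\,\mathbb E(\delta+Z)^+$ gives
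$$f_{m_*}'(1)=\kappa^2\Phi(\delta)=1-\kappa^2\delta\,\mathbb E(\delta+Z)^+ . \tag{8}$$

***Lemma 5.1:*** If $\kappa^2>2$, there is $\eta_0>0$ such that no $m\in\mathbb R$ and no finite sequence $0=s_0\le\dots\le s_T=1$ satisfy
$$\big|\sqrt{f_m(1)}-1\big|\le\eta_0,\qquad s_t\le\sqrt{s_tf_m(s_{t-1})}+\eta_0\quad(1\le t\le T). \tag{9}$$

*Proof:* By (8), $f_{m_*}'(1)>1$, so $f_{m_*}(s_*)<s_*$ for some $s_*\in(0,1)$. The first condition forces $m\to m_*$ as $\eta_0\to0$. For small $\eta_0$ we therefore have $\sqrt{f_m(s_*)}+\sqrt{\eta_0}\le\sqrt{s_*}$.

The second condition implies $\sqrt{s_t}\le\sqrt{f_m(s_{t-1})}+\sqrt{\eta_0}$. By induction $s_t\le s_*$ for all $t$, which contradicts $s_T=1$. ∎

***Theorem 5.1:*** Let $b=0$ and $\kappa^2>2$. There are $\varepsilon_0,c_0>0$, depending only on $\kappa$, with the following properties.

1. If $\xi$ is Gaussian, every one-way protocol with at most $c_0N$ rounds fails w.h.p. to output an $\varepsilon_0$-equilibrium.
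2. For every admissible law of $\xi$, every local one-way protocol fails w.h.p. to output an $\varepsilon_0$-equilibrium.

*Proof:* See Part D of the appendix.

### B. One-Way vs. Two-Way Bargaining

For $\kappa^2\le2$, a bounded number of forward rounds suffices, as mean-field theory predicts. Iterate $x\mapsto(m_*\mathbf 1+Ax)^+$ from $x=\mathbf 1$ and rescale the result. By (8), $f_{m_*}'(1)\le1$, so the analysis of Step 1 in Part C applies after a uniform smooth approximation of $u^+$.

For any $\kappa$, $N$ forward rounds reveal $H$. An exact NE exists by Brouwer's theorem, and for $b=0$ it can be rescaled together with $w$ to meet $Q$.

Thus, for Gaussian fluctuations, equal noise levels and a small fixed $\varepsilon$, the number of rounds required is:

| | $\kappa^2\le2$ | $\kappa^2>2$ |
|---|---|---|
| One-way | $O(1)$ | $\Theta(N)$ |
| Two-way | $O(1)$ | $O(1)$ |

## VI. Conclusion

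In the i.i.d. model studied here, the transition at $\kappa^2=2$ limits bargaining based on forward measurements, but it does not make approximate equilibria hard to compute. With reverse-link measurements, a bounded number of rounds suffices at every fixed load. Exact equilibria, geometric path loss, and a linear lower bound for unrestricted protocols under Rayleigh fading are not settled here.

## Appendix

### A. Proof of Proposition 3.1

First we show that, for some $\delta_0>0$, w.h.p. $\|A_{SS}\|_{\rm op}\le1/2$ for all index sets $S$ of size $k=\lceil\delta_0N\rceil$.

Write $\xi=\xi'+\xi''$ with both parts centered and $\xi'$ bounded, and split $B=B'+B''$ accordingly. Choose the variance of $\xi''$ so small that $\|B''\|_{\rm op}\le1/5$ w.h.p. [20]. Hoeffding's inequality and a $1/4$-net give
$$\mathbb P(\|B'_{SS}\|_{\rm op}>1/5)\le2\cdot9^{2k}e^{-c'N},$$
with $c'>0$ independent of $\delta_0$. For small $\delta_0$, a union bound over $S$ and (1) prove the claim.

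Now let $p$ be an NE with $P=\mathbf 1^Tp\in(0,N]$, and let $S$ index its $k$ largest entries. Then $|p_{S^c}|^2\le P^2/k$, so
$$p^TAp\le\tfrac12|p|^2+3\|A\|_{\rm op}|p|\,|p_{S^c}|\le|p|^2+C_0P^2/N .$$
Multiplying the equation of each active user by $p_i$ and summing gives
$$wP=p^Tb+|p|^2+aP^2-p^TAp\ge(a-C_0/N)P^2 .$$
The revenue $\lambda P/(\sigma^2+w)$ is therefore at most $\lambda P/(\sigma^2+(a-C_0/N)P)$. This expression increases with $P$, and $P\le N$. ∎

### B. Proof of Proposition 4.1

The proof is a forward–backward fixed-point argument, as in mean-field games [22].

*The backward equation.* Fix a Hölder continuous $c:[0,1]\to[0,\kappa^2]$ and $q\ge1$. Let $D(t,\theta)=\kappa^2q/(2(1+c(t)\theta^2))$, and consider
$$\partial_t\theta+\partial_u\big(D(t,\theta)\,\partial_u\theta\big)=0,\qquad\theta(1,\cdot)=\psi' .$$
After modifying $D$ outside $0\le\theta\le1$, this equation is uniformly parabolic in reversed time. Two classical facts are used.

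- There is a unique bounded classical solution with bounded Hölder continuous derivatives $\partial_t\theta$, $\partial_u\theta$, $\partial_u^2\theta$ [23, Ch. V, Thm. 8.1]. The bounds are uniform when $q$ and a Hölder norm of $c$ are bounded. Differentiating in $u$ and applying Schauder estimates bounds all higher $u$-derivatives.
- The De Giorgi–Nash estimate [23, Ch. III, Thm. 10.1] gives
$$|\theta(t,u)-\theta(s,v)|\le C\big(|t-s|^{\beta}+|u-v|^{2\beta}\big). \tag{10}$$
Here $C$ and $\beta\in(0,1/2)$ depend only on $\psi$ and the ellipticity bounds, and not on the modulus of continuity of $c$.

The maximum principle gives $0\le\theta\le1$, and its strong form gives $\theta>0$ for $t<1$. The function $V(t,u)=\psi(u)+\int_t^1D\,\partial_u\theta\,ds$ has $V_u=\theta$ and solves (3).

*The forward equation.* The coefficient in (4) is bounded and Lipschitz in $u$, so (4) has a unique solution. The increment $Y=U_1-U_0$ is that of a martingale with quadratic variation at most $\kappa^2q$.

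As a function of $m$, the quantity $\mathbb E\psi(U_1)=\mathbb EV(0,m-b)$ is continuous and increases strictly from $0$ to $\infty$. Choose the unique $m$ at which it equals $1$.

Since $\psi(u)\ge u$, we have $m\le1+\bar b$. If $m<0$, then
$$1\le\eta+\mathbb E(m+Y)^+\le\eta+\frac{\kappa^2q}{4|m|},$$
so $m\ge-\kappa^2q/2$. Put $\hat q=\mathbb E\psi(U_1)^2$. The Cauchy–Schwarz and Burkholder inequalities give
$$1\le\hat q\le\big(\mathbb E\psi(U_1)\,\mathbb E\psi(U_1)^3\big)^{1/2}\le C_1q^{3/4},$$
where $C_1$ depends only on $\kappa$ and $\bar b$. Hence $q\in[1,C_1^4]$ implies $\hat q\in[1,C_1^4]$.

*Continuity of $\Gamma$.* Let $F_\Theta(c)=\kappa^2\mathbb E[\Theta^2/(1+c\Theta^2)]$. Jensen's inequality gives $-F_\Theta'\ge F_\Theta^2/\kappa^2$. Suppose $c'=\Gamma(\Theta')<c=\Gamma(\Theta)$. Then $F_\Theta\ge1$ on $[c',c]$, so
$$(c-c')/\kappa^2\le F_\Theta(c')-F_{\Theta'}(c')\le2\kappa^2\,\mathbb E|\Theta-\Theta'| .$$
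Thus $|\Gamma(\Theta)-\Gamma(\Theta')|\le2\kappa^4\mathbb E|\Theta-\Theta'|$.

*The fixed point.* Put $\hat c(t)=\Gamma(\theta_t)$. By (10) and $\mathbb E(U_t-U_s)^2\le\kappa^2q|t-s|$,
$$|\hat c(t)-\hat c(s)|\le C_2|t-s|^\beta ,$$
with $C_2$ and $\beta$ independent of $c$ and of $q\in[1,C_1^4]$. Let $\mathcal K$ be the set of functions $[0,1]\to[0,\kappa^2]$ obeying this bound. It is convex and compact in the uniform norm. The map $(c,q)\mapsto(\hat c,\hat q)$ sends $\mathcal K\times[1,C_1^4]$ into itself.

This map is continuous. Suppose its arguments converge. The uniform derivative bounds, the Arzelà–Ascoli theorem and uniqueness imply locally uniform convergence of $\theta$, $\partial_u\theta$ and $V$. Strict monotonicity then gives convergence of $m$. The coefficients in (4) are uniformly bounded, uniformly Lipschitz and convergent, so the solutions converge in $L^2$, uniformly in $t$. Hence $\hat c$ and $\hat q$ converge.

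Schauder's fixed-point theorem completes the proof. ∎

### C. Proof of Proposition 4.2

*State evolution.* We use the master theorem of Yang [24], in the non-Gaussian form of Golikov and Yang [25].

Consider a fixed finite list of vectors in $\mathbb R^N$. Each is an independent standard Gaussian seed, a coordinatewise function of earlier vectors, or a product $Bv$ or $B^Tv$ with an earlier vector $v$. The functions are smooth, with all derivatives polynomially bounded.

Assign a scalar random variable $\bar v$ to each vector $v$. Seeds become standard Gaussians, functions act as before, and
$$\overline{Bv}=G_v+\kappa^2\sum_y\bar y\;\mathbb E\frac{\partial\bar v}{\partial G'_y},\qquad \overline{B^Tv}=G'_v+\kappa^2\sum_y\bar y\;\mathbb E\frac{\partial\bar v}{\partial G_y}. \tag{11}$$
The sums run over earlier products $B^Ty$ and $By$, respectively. The families $G$ and $G'$ are centered Gaussian, independent of each other and of the seeds. Within each family, the variables indexed by $v$ and $y$ have covariance $\kappa^2\mathbb E\bar v\bar y$.

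The theorem states that the coordinate average of any such smooth function of the vectors converges almost surely to the corresponding expectation. In particular, the joint empirical law converges weakly and with second moments.

When the maps have linear growth, as ours do, this convergence also holds in probability with $A$ in place of $B$. Indeed, corresponding vectors differ by $o(1)$ in norm, by induction along the list. For products this follows from (1). For coordinatewise maps it follows from continuity and uniform square integrability.

*Step 1.* By Lemma 4.1, $U_{t_0}$ has the law of $m-\tilde b+\kappa\sqrt{qt_0}\,Z$ with $Z$ standard Gaussian. By induction, each $\bar u^\ell$ has this law and $\mathbb E(\bar x^\ell)^2=qt_0$.

The correlations $\varrho_\ell=\mathbb E[\bar x^\ell\bar x^{\ell-1}]/(qt_0)\in[0,1]$ satisfy $\varrho_{\ell+1}=f(\varrho_\ell)$, where
$$f(s)=\frac1{qt_0}\,\mathbb E\prod_{j=1}^2V\big(t_0,\,m-\tilde b+\kappa\sqrt{qt_0}\,Z_j\big)$$
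and $Z_1,Z_2$ have correlation $s$. The Hermite expansion shows that $f$ is a power series with nonnegative coefficients, and that
$$f(0)>0,\qquad f(1)=1,\qquad f'(1)=\kappa^2\mathbb E\theta_{t_0}^2\le1 .$$
Convexity gives $f(s)\ge s$. Equality at some $s<1$ would force $f$ to be the identity on $[s,1]$, hence everywhere, contradicting $f(0)>0$. Therefore $\varrho_\ell\to1$, and
$$\lim_{L\to\infty}\lim_{N\to\infty}\|x^L-x^{L-1}\|=0 . \tag{12}$$
If $t_0=1$, this proves the proposition. Assume from now on that $t_0<1$.

*The variables in Step 3.* We claim that $\bar z_k,\bar z_k'$ are independent standard Gaussians, independent of Step 1 and of all earlier pairs. We also claim that, for $k\ge2$,
$$\bar z_k=G_{d_{k-1}}/\kappa,\qquad \bar z_k'=G'_{e_{k-1}}/\kappa .$$

The claim holds for $k=1$. Assume it holds up to $k$. Then $\bar u_0,\dots,\bar u_k$ has the law of the Euler scheme, since $\bar\Delta_k$ is conditionally centered Gaussian with variance $\kappa^2/(1+c_k\theta^2)$. The definition of $n_k$ gives
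$$\mathbb E\bar d_k^2=\mathbb E\bar e_k^2=1,\qquad \mathbb E\frac{\partial\bar d_k}{\partial\bar z_k'}=\frac{\gamma_k}{\kappa},\qquad \mathbb E\frac{\partial\bar e_k}{\partial\bar z_k}=-\frac{\gamma_k}{\kappa}.$$

Both $\bar d_k$ and $\bar e_k$ are linear in $(\bar z_k,\bar z_k')$, with coefficients determined by the past. They are therefore orthogonal to all past variables. For the same reason, their derivatives with respect to earlier Gaussians have mean zero. So (11) reduces to
$$\overline{Bd_k}=G_{d_k}+\gamma_k\bar e_{k-1},\qquad \overline{B^Te_k}=G'_{e_k}-\gamma_k\bar d_{k-1}.$$
The update (6) cancels the last term in each expression. By the orthogonality just noted, $G_{d_k}$ and $G'_{e_k}$ are independent of all earlier Gaussians. They are also independent of each other and have variance $\kappa^2$. This proves the claim for $k+1$.

*The response equation.* Couple the Euler scheme with (4) through the same Brownian motion. The coefficient is Lipschitz in $u$ and Hölder in $t$, so
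$$\max_k\mathbb E(\hat U_k-U_{t_k})^2\to0\qquad(K\to\infty).$$
By (5), $\max_k|n_k-1|\to0$. The pair $(\bar u,\bar x)$ has the law of
$$\Big(\hat U_K,\ X_{t_0}+\sum_kn_k^{-1}\hat\theta_k(\hat U_k-\hat U_{k-1})\Big).$$
By the Itô isometry, this converges in $L^2$ to
$$\Big(U_1,\ X_{t_0}+\int_{t_0}^1\theta_t\,dU_t\Big)=\big(U_1,\psi(U_1)\big).$$
For large $K$, this yields the second and third inequalities of the proposition and the bound on $\|u\|$.

*The interference equation.* The definitions in Step 3 give the exact identities
$$\Delta_k=\kappa z_k+\gamma_ke_k,\qquad Ad_k=\kappa z_{k+1}+\gamma_ke_{k-1}.$$
Summing their difference over $k$,
$$m\mathbf 1-\tilde b+Ax-u=A(x^L-x^{L-1})+\sqrt\tau\Big[\kappa(z_{K+1}-z_1)-\gamma_Ke_K+\sum_{k<K}(\gamma_{k+1}-\gamma_k)e_k\Big].$$
The first term is small for large $L$, by (1) and (12). Since the $\bar e_k$ are orthonormal and $\tau K\le q$, the limiting norm of the second term is at most
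$$\sqrt\tau\,(2\kappa+\gamma_K)+\sqrt q\,\max_{k<K}|\gamma_{k+1}-\gamma_k| .$$
This tends to zero as $K\to\infty$, because $\sqrt c$ is uniformly continuous and $n_k\to1$ uniformly. The first inequality of the proposition follows. ∎

### D. Proof of Theorem 5.1

By (2), an $\varepsilon_0$-equilibrium gives a vector $x=p/\|p\|$ and a real number $m$ with
$$\|x\|=1,\qquad\|x-(m\mathbf 1+Ax)^+\|\le\varepsilon_0 . \tag{13}$$

*Part 1: removing the diagonal.* Split the indices into $J$ blocks of nearly equal size. Let $B^\circ$ agree with $B$ outside the diagonal blocks and have fresh $\mathcal N(0,\kappa^2/N)$ entries inside them. Then w.h.p.
$$\|B^\circ\|_{\rm op}\le3\kappa,\qquad\|A-B^\circ\|_{\rm op}\le5\kappa/\sqrt J .$$
Give the protocol the diagonal blocks of $A$, which are independent of $B^\circ$. Each forward round can now be simulated by $J$ products with $B^\circ$, one for each block of the probe.

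Append $x$ as a final query, orthonormalize the queries, and pad the list if necessary. This gives queries $v_1,\dots,v_T$ with $T=\lfloor Jc_0N\rfloor+1$, orthonormal for $\langle\cdot,\cdot\rangle$.

By rotational invariance, the responses $z_t=B^\circ v_t/\kappa$ are independent standard Gaussian vectors. Each $v_t$ is determined by $z_1,\dots,z_{t-1}$ and independent side information. The output is $x=\sum_t\alpha_tv_t$ for some Euclidean unit vector $\alpha$.

*Estimates for fixed coefficients.* Fix a deterministic unit vector $\alpha$ and a number $m$. Define
$$s_t=\sum_{j\le t}\alpha_j^2,\qquad x_t=\sum_{j\le t}\alpha_jv_j,$$
$$y=\Big(m\mathbf 1+\kappa\sum_j\alpha_jz_j\Big)^+,\qquad Y_t=\mathbb E[y\mid z_1,\dots,z_t].$$
Then $\mathbb E\|Y_t\|^2=f_m(s_t)$. The vector $x_t$ is known *before* $z_t$ is observed. Hence $\langle y-Y_{t-1},x_t\rangle$ has mean zero given that history.

Both $\|Y_t\|$ and, conditionally, this inner product are $\kappa/\sqrt N$-Lipschitz functions of standard Gaussian vectors. Fix $\zeta>0$. By Gaussian concentration, for large $N$ each of the inequalities
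$$\big|\|Y_t\|-\sqrt{f_m(s_t)}\big|\le\zeta,\qquad|\langle y-Y_{t-1},x_t\rangle|\le\zeta \tag{14}$$
fails with probability at most $2e^{-\zeta^2N/(8\kappa^2)}$.

*A union bound.* Choose $m_1>0$ with $\sqrt{f_{-m_1}(1)}\le1/4$ and $\sqrt{f_{m_1}(1)}\ge2$. Take a $\zeta$-net of the unit sphere in $\mathbb R^T$ with at most $(3/\zeta)^T$ points. Take also a finite $\zeta$-net of $[-m_1,m_1]$ containing its endpoints. If $c_0$ is small in terms of $J$, $\zeta$ and $\kappa$, then w.h.p. (14) holds for every $t$ and every pair of net points.

Suppose that (13) holds, and round the coefficients of $x$ to the net. Monotonicity in $m$, together with (14) at $t=T$ and $m=\pm m_1$, excludes $|m|>m_1$ when $\varepsilon_0$, $\zeta$ and $1/J$ are small. Round $m$ as well. The rounded pair satisfies
$$\|x_T-y\|\le\varepsilon',\qquad \varepsilon'=\varepsilon_0+5\kappa/\sqrt J+(3\kappa+2)\zeta .$$
Since $Y_T=y$ and $\|x_T\|=1$, we obtain $|\sqrt{f_m(1)}-1|\le\varepsilon'+\zeta$. Also
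$$s_t=\langle x_T,x_t\rangle\le\langle Y_{t-1},x_t\rangle+\varepsilon'+\zeta\le\sqrt{s_tf_m(s_{t-1})}+\varepsilon'+2\zeta . \tag{15}$$
Choose $\varepsilon_0$, $J$ and $\zeta$ so that $\varepsilon'+2\zeta<\min(\eta_0,1/4)$, and then choose $c_0$. These inequalities give (9), which contradicts Lemma 5.1.

*Part 2.* Append the product $Ax$ to the local protocol and apply the state evolution of Part C, normalizing so that $\mathbb E\bar x^2=1$. There are no transposed products, so the sums in (11) are empty.

Orthonormalize the limiting query variables in $L^2$. This gives variables $v_t$ and independent standard Gaussians $z_t$, where $v_t$ depends only on the seeds and $z_1,\dots,z_{t-1}$. Moreover,
$$\bar x=\sum_t\alpha_tv_t,\qquad \overline{Ax}=\kappa\sum_t\alpha_tz_t$$
for a deterministic unit vector $\alpha$.

With the $L^2$ inner product, (14) holds with $\zeta=0$. By (15) and Lemma 5.1,
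$$\inf_m\|\bar x-(m+\overline{Ax})^+\|_{L^2}\ge\eta_0 .$$
The empirical law of $(x,Ax)$ converges in quadratic Wasserstein distance, and the maps $(s,t)\mapsto s-(m+t)^+$ are Lipschitz uniformly in $m$. The corresponding empirical infimum therefore converges to this one. Since $\varepsilon_0<\eta_0$, (13) fails w.h.p. ∎
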